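\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\bv}{\mathbf v}
\newcommand{\bF}{\mathbf F}
\newcommand{\bk}{\mathbf k}
\newcommand{\bq}{\mathbf q}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Nowhere smooth free boundaries in Dynkin games]{Doubly reflected BSDEs driven by simple L\'evy processes: Nowhere smooth free boundaries in Dynkin games}
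\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 60G40, 35R35. Secondary: 60H30, 91A15, 91G20.}
\keywords{Doubly reflected BSDE, simple L\'evy process, Dynkin game, game option, free boundary}

\begin{abstract}
We study the two stopping boundaries of a finite-horizon Dynkin game, or of a Markovian doubly reflected BSDE with linear driver, when the state is a Brownian motion with drift plus Poisson jumps of finitely many constant sizes. We assume smooth data and a continuation region bounded by two Lipschitz curves, with smooth and nondegenerate fit. Let $n$ be the least number of jumps that lead, at a given time, from one boundary to the other through this region. We prove that both boundaries are $C^{2n}$ near that time. If the width of the region has nonzero derivative, the derivative of order $2n+1$ of at least one boundary has a nonzero jump, which we compute. Consequently, if the jump sizes take both signs and lie in no lattice, neither boundary is $C^\infty$ on any interval where the width is nonconstant and exceeds the diameter of the set of jump sizes. We verify the assumptions for a class of monotone games. For a cancellable forward on a Brownian motion, with positive interest rate and any maturity, arbitrarily small and rare jumps can make both boundaries nowhere $C^\infty$ during the whole life of the contract.
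\end{abstract}

\maketitle

\section{Introduction}
A game option can be exercised by its buyer and cancelled by its seller, so its valuation is a Dynkin game \cite{Kifer}. Since the work of Cvitani\'c and Karatzas \cite{CK}, such games have been solved by doubly reflected backward stochastic differential equations (DRBSDEs, for short). The method was developed for jumps and separated barriers by Hamad\`ene and Wang \cite{HW}, and for nonlinear expectations by Dumitrescu, Quenez and Sulem \cite{DQS}. Recently, Elmansouri and Hdhiri \cite{EH} considered inhomogeneous \emph{simple} L\'evy processes, which are built from a Brownian motion and finitely many Poisson processes. In the saddle point given by this theory, each player stops when the solution meets the corresponding barrier. In the simplest Markovian situation, this rule consists of an exercise boundary $a(t)$ and a cancellation boundary $b(t)$. These two curves are our subject.

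For diffusions, smooth data and nondegeneracy lead to smooth boundaries. This goes back to Friedman \cite{Fr}, Schaeffer \cite{Sch}, and Kinderlehrer and Nirenberg \cite{KN}. Problems with two obstacles were studied, among others, by Dai and Yi \cite{DY} and by De Angelis and Ferrari \cite{DF}.

For jump diffusions, most of the attention has gone to the American put, which has a single boundary. After the works of Pham \cite{Pham} and of Yang, Jiang and Bian \cite{YJB}, Bayraktar and Xing \cite{BX} proved that this boundary is $C^1$ before maturity, and $C^\infty$ under a regularity assumption on the jump distribution. Games driven by L\'evy processes have been solved explicitly in the perpetual case, where the boundaries are constants; see Baurdoux and van Schaik \cite{BvS} and Aspirot, Mordecki and Sosa \cite{AMS}.

The present paper shows that the combination found in \cite{EH}, two barriers and finitely many jump sizes, produces a different behaviour. We take a linear driver, constant jump sizes, and smooth time-dependent coefficients. We suppose that the continuation region is a \emph{regular strip}: it lies between two Lipschitz curves $a<b$, along which the fit is smooth and nondegenerate. Call a time \emph{resonant of order $n$} if $n$ jumps, and no fewer, lead exactly from one boundary to the other through the continuation region at that time. Our results are the following.
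\begin{itemize}
\item Near a resonant time of order $n$, both boundaries are $C^{2n}$. The jumps of their derivatives of order $2n+1$ are given by explicit sums over the shortest chains. These sums have no cancellation, and one of the jumps is nonzero whenever $b'\ne a'$. At nonresonant times, derivatives of all orders exist (Theorem \ref{main}).
\item If the jump sizes have one sign or lie in a lattice, the boundaries are $C^\infty$ on a dense open set. In all other cases, on an interval where $b-a$ exceeds the diameter of the set of jump sizes, each boundary is $C^\infty$ if and only if $b-a$ is constant (Theorem \ref{dichotomy}).
\item The regular strip assumption holds for a class of monotone games that includes cancellable forwards (Theorem \ref{monotone}). This class contains games with affine data and arbitrary maturity whose boundaries are $C^\infty$ without jumps, but are $C^\infty$ on no time interval once arbitrarily small and rare jumps of suitable sizes are added (Corollary \ref{nowhere}).
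\end{itemize}

It is well known that shifts transport singularities while weakening them. This occurs for delay equations \cite{BC}, for elliptic differential-difference equations in fixed domains, where smoothness may fail on dense sets \cite{Sk}, and for potential densities of subordinators with atomic L\'evy measure \cite{DS}. What is new here, to our knowledge, is the effect on a free boundary. The singularities emitted by a boundary travel parallel to it and do not affect its smoothness. They do affect the \emph{other} boundary when they cross it. To measure this effect, we run the classical bootstrap for the Stefan problem \cite{Sch} in two moving frames at once.

Section \ref{prelim} describes the model. Section \ref{regularity} proves the regularity theorem, and Section \ref{arith} derives the arithmetic dichotomy. Section \ref{appl} contains the applications to monotone games and to game options.

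\section{Preliminaries and assumptions}\label{prelim}
Let $B$ be a Brownian motion and $N^{(1)},\dots,N^{(d)}$ Poisson processes with deterministic intensities $\lambda_k(t)$, all independent. We use their augmented filtration, and we allow $d=0$. The state started from $(t,x)$ is
\[
X_s=x+\int_t^s\mu(q)\,dq+\int_t^s\sigma(q)\,dB_q+\sum_{k=1}^d\gamma_k\big(N^{(k)}_s-N^{(k)}_t\big),\qquad t\le s\le T.
\]
The following conditions are in force throughout.
\begin{itemize}
\item[\textbf{(H1)}] The jump sizes are distinct nonzero constants, forming a set $\Gamma=\{\gamma_1,\dots,\gamma_d\}$. The functions $\mu,\sigma,\lambda_k$ and the interest rate $r$ belong to $C^\infty([0,T])$, with $\sigma>0$ and $\lambda_k>0$.
\item[\textbf{(H2)}] The barriers $L<U$ and the running payoff $h$ belong to $C^\infty([0,T]\times\R)$. The terminal payoff $g$ is continuous, with $L(T,\cdot)\le g\le U(T,\cdot)$. These four functions grow at most exponentially in $x$.
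\end{itemize}
Put $R_s=\exp(-\int_t^sr(q)\,dq)$. The maximizer chooses a stopping time $\tau$ and the minimizer a stopping time $\rho$, both in $[t,T]$. The expected payoff is
\[
\E\Big[\int_t^{\tau\wedge\rho}R_sh(s,X_s)ds+R_\tau L(\tau,X_\tau)\ind_{\{\tau\le\rho,\,\tau<T\}}+R_\rho U(\rho,X_\rho)\ind_{\{\rho<\tau\}}+R_Tg(X_T)\ind_{\{\tau=\rho=T\}}\Big].
\]

We recall some classical facts \cite{LM,EP,HW}. The game has a value $u(t,x)$, which does not depend on the convention for ties. The process $Y_s=u(s,X_s)$ stays between the barriers and solves the DRBSDE
\[
-dY_s=\big(h(s,X_s)-r(s)Y_s\big)ds+dK^+_s-dK^-_s-Z_s\,dB_s-\sum_{k=1}^dV^{(k)}_s\,d\widetilde N^{(k)}_s,\qquad Y_T=g(X_T).
\]
Here $K^+$ and $K^-$ are continuous and increase only at the lower and upper barrier, respectively. We shall use only the following consequence.
\begin{itemize}
\item[\textbf{(M)}] The process $R_su(s,X_s)+\int_t^sR_qh(q,X_q)dq$ is a submartingale until $(s,X_s)$ enters $\{u=L\}$, and a supermartingale until it enters $\{u=U\}$.
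\end{itemize}
If $u$ is locally Lipschitz, then in $\{L<u<U\}$ it is a classical solution of
\begin{equation}\label{pide}
u_t+\tfrac12\sigma^2u_{xx}+\mu u_x+\sum_{k=1}^d\lambda_k\big(u(t,x+\gamma_k)-u\big)-ru+h=0.
\end{equation}
Indeed, on a small rectangle, solve \eqref{pide} with boundary values $u$, treating the shifted terms as a given Lipschitz source. It\^o's formula up to the first jump or exit, together with \textbf{(M)}, identifies this solution with $u$. For interior estimates, Schauder estimates, maximum principles and Hopf's lemma, we refer to \cite{Lieb}.

\begin{definition}\label{strip}
The continuation region is a \emph{regular strip} over an open interval $I\subset(0,T)$ if the following conditions hold.
\begin{itemize}
\item[(i)] There are locally Lipschitz functions $a<b$ on $I$ such that $u=L$ for $x\le a(t)$, $u=U$ for $x\ge b(t)$, and $L<u<U$ in between.
\item[(ii)] On $I\times\R$, the function $u$ is locally Lipschitz and $u_x$ is continuous.
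\item[(iii)] For every $t\in I$,
\[
\liminf_{x\downarrow a(t)}\frac{(u-L)(t,x)}{(x-a(t))^2}>0,\qquad \liminf_{x\uparrow b(t)}\frac{(U-u)(t,x)}{(b(t)-x)^2}>0.
\]
\end{itemize}
The function $\ell=b-a$ is the \emph{width} of the strip.
\end{definition}

We now introduce the function classes used in the proofs. The last two are local at a point $(t_0,x_0)$: the stated property is required on some neighbourhood of that point.
\begin{itemize}
\item $\cC^s$, for $s>0$: the functions of one variable that belong to the H\"older class $C^{s'}$ for every noninteger $s'<s$. A family is bounded in $\cC^s$ if it is bounded in each of these classes. By $\cC^0$ we mean the bounded measurable functions.
\item $\cS^m$: the functions $\phi(t,x)$ for which the maps $x\mapsto\phi(t,x)$ form a bounded family in $\cC^m$.
\item $\cT^s_c$, for a Lipschitz curve $c$: the functions $\phi(t,x)$ for which the maps $t\mapsto\phi(t,c(t)+y)$, with $y$ near $x_0-c(t_0)$, form a bounded family in $\cC^s$.
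\end{itemize}
These classes are stable under products. Finally, we put $E_m(y)=(y^+)^m/m!$ for $m\ge1$. Locally, $E_m\in\cC^m$.

\section{Free boundaries: Exact regularity results}\label{regularity}
\subsection{Presentation}
Let $z>0$. An \emph{upward chain of length $n$} for $z$ is a sequence $(k_1,\dots,k_n)$ such that
\[
0<\gamma_{k_1}+\dots+\gamma_{k_j}<z\quad(1\le j<n),\qquad \gamma_{k_1}+\dots+\gamma_{k_n}=z.
\]
\emph{Downward chains} are defined in the same way, with $-\gamma_k$ in place of $\gamma_k$. Let $n^+(z)$ and $n^-(z)$ be the least lengths of upward and downward chains, with $\min\emptyset=\infty$. Put $n(z)=n^+(z)\wedge n^-(z)$. When $n(z)<\infty$, define
\[
\Pi^\pm(t,z)=\sum\ \prod_{j=1}^{n(z)}\frac{2\lambda_{k_j}(t)}{\sigma^2(t)},
\]
where the sum is over the upward, respectively downward, chains of length $n(z)$. Thus $\Pi^\pm(t,z)>0$ exactly when $n^\pm(z)=n(z)$. We also write
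\[
\kappa_a(t)=(u-L)_{xx}(t,a(t)+),\qquad \kappa_b(t)=(U-u)_{xx}(t,b(t)-).
\]
Lemma \ref{stefan} shows that, for a regular strip, these limits exist and are positive.

\begin{theorem}\label{main}
Assume \textbf{(H1)}--\textbf{(H2)}, and let the continuation region be a regular strip over $I$. Fix $t_0\in I$, and put $\ell_0=\ell(t_0)$ and $n=n(\ell_0)$.
\begin{itemize}
\item[(i)] If $n=\infty$, or if $\ell$ is constant near $t_0$, then for every $m$ the functions $a,b$ are $C^m$ on some neighbourhood of $t_0$.
\item[(ii)] If $n<\infty$, then $a,b$ are $C^{2n}$ near $t_0$. With $\Pi^\pm=\Pi^\pm(\cdot,\ell_0)$, the functions
\begin{equation}\label{expansion}
a^{(2n)}+(-1)^n\,\Pi^+\frac{\kappa_b}{\kappa_a}(\ell')^{2n}(\ell-\ell_0)^+,\qquad
b^{(2n)}-(-1)^n\,\Pi^-\frac{\kappa_a}{\kappa_b}(\ell')^{2n}(\ell-\ell_0)^+
\end{equation}
are $C^1$ near $t_0$. Hence the one-sided derivatives of order $2n+1$ exist at $t_0$. Their jumps there, right minus left, are
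\begin{equation}\label{jump}
\big[a^{(2n+1)}\big]=(-1)^{n+1}\,\Pi^+\frac{\kappa_b}{\kappa_a}|\ell'|^{2n+1},\qquad
\big[b^{(2n+1)}\big]=(-1)^{n}\,\Pi^-\frac{\kappa_a}{\kappa_b}|\ell'|^{2n+1}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
In particular, the boundaries of a regular strip always have locally Lipschitz second derivatives. The third derivative of $a$ jumps whenever the width crosses a positive jump size with nonzero speed.
\end{remark}

We begin the proof by normalizing the equation. Take $\int_t^T\sigma^2/2$ as the new time and $x+\int_t^T\mu$ as the new space variable, keeping the names $t$ and $x$. By the chain rule, the assertions of the theorem are invariant under this change, provided that the weights are the functions
\[
\nu_k=2\lambda_k/\sigma^2,\qquad 1\le k\le d,
\]
expressed in the new time.

Put $a_0=a(t_0)$ and $b_0=b(t_0)$. Subtract from $u$ a smooth function that equals $L$ for $x\le a_0+\ell_0/3$ and $U$ for $x\ge b_0-\ell_0/3$. For $t$ near $t_0$, the difference $v$ vanishes outside $\cO=\{a(t)<x<b(t)\}$, and
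\begin{equation}\label{normal}
v_t-v_{xx}=\sum_{k=0}^d\nu_k(t)\,v(t,x+\gamma_k)+G(t,x)\quad\text{in }\cO.
\end{equation}
Here $\gamma_0=0$, and $\nu_0$ and $G$ are smooth. Since $v$ is Lipschitz, \eqref{normal} can be differentiated in the sense of distributions. The bounded vector $\bv=(v,v_x,v_t)$, set equal to zero outside $\cO$, satisfies
\begin{equation}\label{system}
\bv_t-\bv_{xx}=\mathbf f:=\sum_{k=0}^dM_k(t)\,\bv(t,x+\gamma_k)+\mathbf G(t,x)\quad\text{in }\cO,
\end{equation}
where $\mathbf G$ is smooth and $M_k(p_1,p_2,p_3)=\nu_k(p_1,p_2,p_3)+(0,0,\nu_k'p_1)$.

Replacing $v(t,x)$ by $-v(t,-x)$ turns $(a,b,\kappa_a,\kappa_b,\Pi^+)$ into $(-b,-a,\kappa_b,\kappa_a,\Pi^-)$. Every argument at $a$ therefore has a mirror image at $b$.

\subsection{A priori estimates}
\begin{lemma}\label{heat}
Let $s,m\ge0$, and let $c,\tilde c$ be Lipschitz curves with $c',\tilde c\,'\in\cC^s$.
\begin{itemize}
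\item[(i)] If $f$ is bounded near a point, then $\phi_t-\phi_{xx}=f$ has solutions near that point. For each of them, $f\in\cT^s_c$ implies $\phi\in\cT^{s+1/2}_c$, and $f\in\cS^m$ implies $\phi\in\cS^{m+2}$.
\item[(ii)] Suppose that $\phi_t-\phi_{xx}=f\in\cT^s_c$ on one side of $c$, near $(t_0,c(t_0))$. Suppose also that $\phi$ and $\phi_x$ are bounded and that $\phi$ vanishes on $c$. Then, on that side and up to the curve, $\phi,\phi_x\in\cT^{s+1/2}_c$ and $\phi\in\cS^2$.
\item[(iii)] We have $\cT^s_c\cap\cS^s\subset\cT^s_{\tilde c}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q_\tau$ be the heat semigroup on the line, or on the half-line with Dirichlet condition. As operators on bounded functions,
\[
\|\partial_\tau^i\partial_y^jQ_\tau\|\le C_{ij}\,\tau^{-i-j/2}.
\]
For bounded $f$ with compact support, put $\mathcal Kf(t)=\int_0^\infty Q_\tau f(t-\tau)\,d\tau$. Recall that, for $s>0$ and an integer $N>s$, membership in $\cC^s$ is characterized by the bounds $O(\eta^{s'})$, $s'<s$, on the $N$th differences $\Delta^N_\eta$ of step $\eta$.

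Let $k(\tau)$ be $Q_\tau$ or $\partial_yQ_\tau$, extended by zero to $\tau\le0$. On bounded intervals,
\[
\int\|k(\tau+\eta)-k(\tau)\|\,d\tau\le C\eta^{1/2}.
\]
For differences in time, $\Delta^{N+1}_\eta(k*f)=(\Delta_\eta k)*(\Delta^N_\eta f)$. Hence
\begin{equation}\label{gain}
f\in\cT^s_0\quad\Longrightarrow\quad \mathcal Kf,\ \partial_y\mathcal Kf\in\cT^{s+1/2}_0.
\end{equation}
The spatial difference of step $\eta$ of $\partial_yQ_\tau$ has norm at most $C\min(\tau^{-1/2},\eta/\tau)$. Its integral over bounded times is $O(\eta\log(1/\eta))$, so $\mathcal Kf\in\cS^2$. On the line, $\mathcal K$ commutes with spatial differences and therefore maps $\cS^m$ into $\cS^{m+2}$.

In the situation of (i), every solution differs locally from $\mathcal K(\chi f)$, with $\chi$ a cutoff, by a caloric and hence smooth function. This proves existence, the assertion on $\cS^{m+2}$, and the local boundedness of $\phi$ and $\phi_x$.

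In both (i) and (ii), pass to the variable $y=x-c(t)$, so that $\phi_t-\phi_{yy}=f+c'\phi_y$. For a smooth cutoff $\chi(t,y)$, uniqueness of bounded solutions gives
\[
\chi\phi=\mathcal K\big[\chi f+(\chi c'-2\chi_y)\phi_y+(\chi_t-\chi_{yy})\phi\big].
\]
This shows that $\phi\in\cS^2$. Moreover, if $\phi,\phi_y\in\cT^{s_1}_0$ with $s_1\le s$, then \eqref{gain} gives $\phi,\phi_y\in\cT_0^{s_1+1/2}$ on a smaller neighbourhood. Starting from $s_1=0$, finitely many iterations prove (i) and (ii).

For (iii), the case $s=0$ is trivial. Otherwise we use Bernstein's theorem: for noninteger $s'$, a function that is uniformly $C^{s'}$ in each of two variables separately is locally $C^{s'}$ jointly (see \cite{Journe}). Apply it in the coordinates $(t,x-c(t))$, and compose with $(t,y)\mapsto(t,y+\tilde c(t)-c(t))$.
\end{proof}

\begin{lemma}\label{stefan}
For $t$ near $t_0$, the vector $\bv$ is continuous, and $\bv_x$ is bounded and extends continuously from $\cO$ to both boundaries. The functions $\kappa_a,\kappa_b$ are continuous and positive, and $a,b$ are $C^1$. The fluxes $\bF_a(t)=\bv_x(t,a(t)+)$ and $\bF_b(t)=\bv_x(t,b(t)-)$ satisfy
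\begin{equation}\label{flux}
\bF_a=\kappa_a\,(0,1,-a'),\qquad \bF_b=-\kappa_b\,(0,1,-b').
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda\ge1$ be a Lipschitz constant of $a$ and $b$ near $t_0$, and fix a small $\eta>0$. For $t_1$ near $t_0$, consider
\[
\psi(t,x)=1-\exp\big(-3\Lambda[x-a(t_1)+2\Lambda(t_1-t)]\big)
\quad\text{on }\cO\cap\{t_1-\eta\le t\le t_1\}.
\]
The bracket is bounded and is at least $\Lambda(t_1-t)$. Thus $\psi\ge0$, and both $\psi_t-\psi_{xx}$ and $\psi(t_1-\eta,\cdot)$ have a positive lower bound independent of $t_1$.

The function $v_x$ vanishes on the lateral boundary and has a bounded source. The maximum principle gives $|v_x|\le C\psi$. Evaluating at $t=t_1$ and using the mirror argument, we obtain
\[
|v_x|\le C\mathsf d,\qquad |v|\le C\mathsf d^2,\qquad\text{where }\mathsf d(t,x)=\min\{x-a(t),\,b(t)-x\}.
\]

Next consider $(v(t+\varepsilon,x)-v(t,x))/\varepsilon$ on the set where both points lie in $\cO$. This quotient and its source are bounded uniformly in $\varepsilon$. On the lateral boundary of that set it is $O(\varepsilon)$, because $|v|\le C\mathsf d^2$. The same comparison bounds it in absolute value by $C(\varepsilon+\psi)$. Letting $\varepsilon\to0$ gives $|\bv|\le C\mathsf d$. The interior gradient estimate, on parabolic cylinders of radius proportional to $\mathsf d$, now gives $|\bv_x|\le C$.

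By Lemma \ref{heat}(ii) with $s=0$, the vector $\bv_x$ is H\"older continuous up to the boundaries. So $\kappa_a,\kappa_b$ exist and are continuous, and they are positive by Definition \ref{strip}(iii). Finally, the derivative of $t\mapsto v_x(t,a(t)+y)$ is $v_{tx}+a'v_{xx}$. Integrating in $t$ and letting $y\downarrow0$ yields
\[
v_{tx}(t,a(t)+)+a'(t)\kappa_a(t)=0\quad\text{for almost every }t.
\]
Hence $a\in C^1$, and \eqref{flux} follows.
\end{proof}

\subsection{Propagation along chains}
From now on, ``at $x_0$'' means on a neighbourhood of $(t_0,x_0)$. For $s\in\{0,\frac12,1,\dots\}$, consider the following property.
\begin{itemize}
\item[$(\mathrm P_s)$] We have $a',b'\in\cC^s$ near $t_0$. Moreover, $\bv,\bv_x\in\cT^s_a$ at $a_0$, and $\bv,\bv_x\in\cT^s_b$ at $b_0$. At every $x_0\in(a_0,b_0)$, we have $\bv\in\cT^s_a+\cT^s_b$.
\end{itemize}
Lemma \ref{stefan} gives $(\mathrm P_0)$. Note that $(\mathrm P_s)$ implies $\bF_a,\bF_b\in\cC^s$.

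Define the weight of the paths of $j$ jumps from $x_0$ to $b_0$ by
\[
\pi_0(t,x_0)=\ind_{\{x_0=b_0\}},\qquad
\pi_{j+1}(t,x_0)=\ind_{\{a_0<x_0<b_0\}}\sum_{k=1}^d\nu_k(t)\,\pi_j(t,x_0+\gamma_k).
\]
Let $\varrho(x_0)$ be the least $j$ with $\pi_j(\cdot,x_0)>0$. In particular, $\varrho=\infty$ outside $(a_0,b_0]$. By the definition of chains, $\varrho(a_0+\gamma_k)\ge n-1$ for $0\le k\le d$. If $n<\infty$, then
\begin{equation}\label{weights}
\sum_{k=0}^d\nu_k(t)\,\pi_{n-1}(t,a_0+\gamma_k)=\Pi^+(t,\ell_0).
\end{equation}

The next lemma says that the part of $\bv$ which moves with $b$ gains two spatial derivatives at each jump. It also identifies the leading singularity of that part.

\begin{lemma}\label{propagation}
Assume $(\mathrm P_s)$. Then $\bv\in\cT_a^{s+1/2}+\cT_b^{s+1/2}$ at every point of $(a_0,b_0)$. Moreover, let $j\ge0$ and $\varrho(x_0)\ge j$. Then, at $x_0$:
\begin{itemize}
\item[(i)] $\bv\in\cT^s_a+(\cT^s_b\cap\cS^{2j+1})$;
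\item[(ii)] if $s\ge3/2$, then $\bv-\bq_{j,x_0}\in\cT^s_a+(\cT^s_b\cap\cS^{2j+2})$, where
\[
\bq_{j,x_0}(t,x)=(-1)^{j+1}\pi_j(t,x_0)\,\bF_b(t)\,E_{2j+1}\big(x-x_0-b(t)+b_0\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Outside $[a_0,b_0]$ the vector $\bv$ vanishes locally, and at $a_0$ it belongs to $\cT^s_a$. At these points, (i) and (ii) hold for every $j$.

At an interior point, the source in \eqref{system} has the form $\mathbf f_a+\mathbf f_b$ with $\mathbf f_a\in\cT^s_a$ and $\mathbf f_b\in\cT^s_b$. Given any such decomposition, choose a local solution $\phi_b$ of the heat equation with source $\mathbf f_b$. Then $\phi_a=\bv-\phi_b$ has source $\mathbf f_a$. Lemma \ref{heat}(i) gives
\begin{equation}\label{split}
\bv=\phi_a+\phi_b,\qquad \phi_a\in\cT_a^{s+1/2},\qquad \phi_b\in\cT_b^{s+1/2}\cap\cS^2.
\end{equation}
This proves the first assertion, and the case $j=0$ at interior points.

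At $b_0$, the vector $\bv$ belongs to $\cT^s_b$ and is Lipschitz in $x$, which is (i) for $j=0$. For (ii), consider
\[
\bv-\bq_{0,b_0}=\bv+\bF_b(t)(x-b(t))^+\in\cT^s_b.
\]
Its $x$-derivative is continuous across $b$. It belongs to $\cS^2$ on the left by Lemma \ref{heat}(ii), and it is affine in $x$ on the right. Hence it belongs to $\cS^2$.

Now assume the result for $j$, and let $x_0\in(a_0,b_0)$ satisfy $\varrho(x_0)\ge j+1$. Then $\varrho(x_0+\gamma_k)\ge j$ for $0\le k\le d$. By (i) at these finitely many points, we can take $\mathbf f_b\in\cT^s_b\cap\cS^{2j+1}$. Then $\phi_b\in\cS^{2j+3}$ in \eqref{split}, which proves (i) for $j+1$.

For (ii), the first component of $\bF_b$ is zero, so $M_k\bF_b=\nu_k\bF_b$. Also $\pi_j(\cdot,x_0)=0$. Writing $\bq=\bq_{j+1,x_0}$, we obtain
\[
\sum_{k=0}^dM_k(t)\,\bq_{j,x_0+\gamma_k}(t,x+\gamma_k)=-\bq_{xx}(t,x).
\]
We can thus take $\mathbf f_b\in\cT^s_b$ with $\mathbf f_b+\bq_{xx}\in\cS^{2j+2}$. Since $s\ge3/2$, the flux $\bF_b$ is $C^1$, and so $\bq_t\in\cS^{2j+2}$. Therefore
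\[
(\partial_t-\partial_{xx})(\phi_b-\bq)=\mathbf f_b+\bq_{xx}-\bq_t\in\cS^{2j+2},
\]
and Lemma \ref{heat}(i) gives $\phi_b-\bq\in\cS^{2j+4}$. Both $\phi_b$ and $\bq$ belong to $\cT^s_b$. This proves (ii) for $j+1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
\textbf{Step 1: $(\mathrm P_s)$ implies $(\mathrm P_{s+1/2})$ for $s\le2n-1$.}
Choose a finite $j\le n-1$ with $s\le2j+1$. Apply Lemma \ref{propagation}(i) at the points $a_0+\gamma_k$, and then Lemma \ref{heat}(iii). At $a_0$, this gives
\[
\mathbf f\in\cT^s_a+(\cT^s_b\cap\cS^{2j+1})\subset\cT^s_a.
\]
Lemma \ref{heat}(ii) yields $\bv,\bv_x\in\cT_a^{s+1/2}$ at $a_0$. Hence $\bF_a\in\cC^{s+1/2}$, and $a'\in\cC^{s+1/2}$ by \eqref{flux}. The mirror argument applies at $b_0$, and Lemma \ref{propagation} covers the interior points.

If $n=\infty$, this step can be repeated indefinitely. The same is true if $\ell$ is constant near $t_0$, since then $\cT^s_a=\cT^s_b$. This proves (i). From now on $n<\infty$, and we know that $(\mathrm P_{2n-1/2})$ holds.

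\smallskip
\textbf{Step 2: the singularity that crosses the boundary.}
Put $m=2n-1$ and $\epsilon(t)=\ell(t)-\ell_0$. Assume $(\mathrm P_s)$ with $s=m+\vartheta$, where $\vartheta\in\{\frac12,1\}$. Then $3/2\le s\le2n$. We use the variable $y=x-a(t)>0$, in which $\cT^s_a$ becomes $\cT^s_0$.

Lemma \ref{propagation}(ii) with $j=n-1$, formula \eqref{weights} and Lemma \ref{heat}(iii) give
\[
\mathbf f-\bk(t)\,E_m(y-\epsilon(t))\in\cT^s_0,\qquad \bk:=(-1)^n\,\Pi^+\,\bF_b\in\cC^s.
\]
Since $m$ is odd, $E_m(y-\epsilon)-E_m(\epsilon-y)=(y-\epsilon)^m/m!$, which belongs to $\cT^s_0$. The drift term $a'\bv_y$ also belongs to $\cT^s_0$. In the new variables we therefore have
\[
\bv_t-\bv_{yy}-\bk\,E_m(\epsilon-y)\in\cT^s_0.
\]

Differentiate this relation $m$ times in $t$, and put $\psi=\partial_t^m\bv$. Since $s>m$, both $\psi$ and $\psi_y$ are bounded, and $\psi(t,0)=0$. Furthermore,
\[
\partial_t^m\big(\bk\,E_m(\epsilon-y)\big)=\bk\,(\epsilon')^m\ind_{\{y<\epsilon\}}+\sum_{i=1}^m\mathbf e_i(t)\,E_i(\epsilon-y).
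\]
The coefficients $\mathbf e_i$ involve at most $m$ derivatives of $\bk$ and $\epsilon$, so they belong to $\cC^\vartheta$. As $\vartheta\le1$, the last sum belongs to $\cT^\vartheta_0$.

We remove the discontinuous term by means of
\[
\mathbf p(t,y)=\bk\,(\epsilon')^m\big(E_2(\epsilon)-E_2(\epsilon-y)\big).
\]
This function vanishes at $y=0$ and satisfies $-\mathbf p_{yy}=\bk(\epsilon')^m\ind_{\{y<\epsilon\}}$. Also $\mathbf p_t\in\cT^\vartheta_0$, because $\bk(\epsilon')^m\in\cC^s\subset\cC^{1+\vartheta}$. Thus $\psi-\mathbf p$ has its source in $\cT^\vartheta_0$, and Lemma \ref{heat}(ii) gives
\begin{equation}\label{layer}
\partial_t^m\bv_y-\bk\,(\epsilon')^m(\epsilon-y)^+\in\cT_0^{\vartheta+1/2}.
\end{equation}

\smallskip
\textbf{Step 3: conclusion.}
First take $\vartheta=1/2$. The subtracted term in \eqref{layer} is Lipschitz in $t$, so $\bv_y\in\cT^{2n}_0$. Integration in $y$ gives the same for $\bv$, and \eqref{flux} gives $a'\in\cC^{2n}$. Together with the mirror argument and Lemma \ref{propagation}, this proves $(\mathrm P_{2n})$. In particular, $a,b\in C^{2n}$ and $\kappa_a,\kappa_b\in C^{m}$.

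We may now take $\vartheta=1$. At $y=0$, \eqref{layer} reads
\[
\bF_a^{(m)}-(-1)^n\,\Pi^+\,\bF_b\,(\ell')^m(\ell-\ell_0)^+\in\cC^{3/2}\subset C^1.
\]
Take the scalar product with the $C^1$ vector $(0,a',1)$. By \eqref{flux},
\[
(0,a',1)\cdot\bF_b=\kappa_b\,\ell',\qquad (0,a',1)\cdot\bF_a^{(m)}=a'\kappa_a^{(m)}-(\kappa_aa')^{(m)}.
\]
By Leibniz's rule, the last expression differs from $-\kappa_aa^{(2n)}$ by a $C^1$ function. Dividing by $-\kappa_a$ proves the first assertion in \eqref{expansion}, and the second is its mirror image. Finally, the derivative of $(\ell-\ell_0)^+$ jumps by $|\ell'(t_0)|$ at $t_0$, which gives \eqref{jump}.
\end{proof}

\section{Arithmetic dichotomy}\label{arith}
We say that $\Gamma$ is of \emph{dense type} if it contains numbers of both signs and is not contained in any lattice $c\mathbb Z$. Among sets with jumps of both signs, this is the case for almost every choice of sizes. Put
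\[
\cR=\{z>0:n(z)<\infty\},\qquad \cR^\pm=\{z\in\cR:n^\pm(z)=n(z)\}.
\]
Formula \eqref{jump} detects a singularity of $a$ only when no downward chain is shorter than the shortest upward chain. To treat each boundary separately, we need the density of both $\cR^+$ and $\cR^-$.

\begin{lemma}\label{dense}
If $\Gamma$ is of dense type, then every open subinterval of $(\diam\Gamma,\infty)$ meets both $\cR^+$ and $\cR^-$. Otherwise, $\cR$ has finitely many points in each bounded set.
\end{lemma}

\begin{proof}
If $\Gamma$ has one sign or lies in a lattice, finite sums of its elements take finitely many values in each bounded set. So let $\Gamma$ be of dense type. By symmetry it suffices to treat $\cR^+$.

\smallskip
\textbf{Step 1: choice of two jump sizes.}
Let $\mathcal E$ be the $\Q$-linear span of $\Gamma$. By a \emph{pair} we mean $e=(\alpha,\beta)\in\Gamma^2$ with $\alpha>0>\beta$. For a $\Q$-linear map $\phi:\mathcal E\to\R$, put
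\[
H_\phi(e)=\frac{\alpha\phi(\beta)-\beta\phi(\alpha)}{\alpha-\beta}.
\]
This is a strict convex combination of $\phi(\alpha)$ and $\phi(\beta)$. It is unchanged when a real multiple of the identity is added to $\phi$. It vanishes for all $\phi$ if and only if $\alpha/\beta\in\Q$. Since $\Gamma$ lies in no lattice, some pair has an irrational ratio.

Choose $\phi$ whose values on a basis of $\mathcal E$ are linearly independent over the countable field $\Q(\Gamma)$. Each $H_\phi(e)$ is a linear combination of these values with coefficients in that field. So a relation $H_\phi(e)=0$ or $H_\phi(e)+H_\phi(e')=0$ holds for this $\phi$ only if it holds for all $\Q$-linear maps. In particular, $H_\phi$ is not identically zero. After multiplying $\phi$ by a nonzero constant, we have
\[
\max H_\phi=H_\phi(e)=1,\qquad \min H_\phi=H_\phi(e')=-\theta,\qquad \theta\le1,
\]
for some pairs $e=(\alpha,\beta)$ and $e'=(\alpha',\beta')$. The ratio $\alpha/\beta$ is irrational.

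By adding multiples of the identity to $\phi$, we obtain maps $\phi_+$ and $\phi_-=\phi_++c\,\mathrm{id}$ with
\[
\phi_+(\alpha)=\phi_+(\beta)=1,\qquad \phi_-(\alpha')=\phi_-(\beta')=-\theta.
\]
Then $\phi_-\ge-\theta$ on $\Gamma$. Indeed, an element with a smaller value, paired with $\alpha'$ or $\beta'$, would contradict the minimality of $H_\phi(e')$.

We claim that $c=0$ if $\theta=1$. In that case $\alpha'/\beta'$ is irrational, and $H_\chi(e)+H_\chi(e')=0$ for every $\Q$-linear $\chi$. Suppose that $\chi$ has rational values and vanishes at $\alpha$ and $\beta$. Then $\alpha'\chi(\beta')=\beta'\chi(\alpha')$, which forces $\chi(\alpha')=\chi(\beta')=0$. Hence $\alpha',\beta'\in\Q\alpha+\Q\beta$, so $\phi_+$ is rational at both points. It follows that $c\alpha'$ and $c\beta'$ are rational, and therefore $c=0$.

\smallskip
\textbf{Step 2: lengths of chains.}
Let $z=i\alpha+j\beta>\diam\Gamma$, with integers $i,j\ge0$. Starting from $0$, order these $i+j$ steps as follows. As long as a step $\beta$ remains, take it if the current position exceeds $|\beta|$, and take a step $\alpha$ otherwise. The successive positions lie in $(0,\alpha+|\beta|]\subset(0,z)$. A step $\alpha$ is always available, because the remaining steps have a positive sum. Finish with the remaining steps $\alpha$. This is an upward chain, so $n^+(z)\le i+j$.

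The jumps of a downward chain of length $N$ add up to $-z$. Applying $\phi_-$ gives
\[
\theta N\ge\phi_-(z)=i+j+cz.
\]
If $\theta=1$, then $N\ge i+j$. If $\theta<1$, the same conclusion holds when $z$ lies in a given bounded interval and $i+j$ is large enough. In both cases $z\in\cR^+$. Since $\alpha/\beta$ is negative and irrational, every open interval contains numbers $i\alpha+j\beta$ with $i,j\ge0$ and $i+j$ arbitrarily large.
\end{proof}

\begin{theorem}\label{dichotomy}
Assume \textbf{(H1)}--\textbf{(H2)}, and let the continuation region be a regular strip over $I$.
\begin{itemize}
\item[(i)] If $\Gamma$ is not of dense type, then $a$ and $b$ are $C^\infty$ on a dense open subset of $I$. This subset contains all times at which $\ell$ avoids the locally finite set $\cR$.
\item[(ii)] If $\Gamma$ is of dense type and $\ell>\diam\Gamma$ on an open interval $J\subset I$, then
\[
a\in C^\infty(J)\iff b\in C^\infty(J)\iff \ell\text{ is constant on }J.
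\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The set $\{t:\ell(t)\in\cR\}$ is closed in $I$, and $\ell$ is locally constant on its interior. Theorem \ref{main}(i) gives smoothness off the boundary of this set, and that boundary is nowhere dense.

(ii) Constant width gives smoothness by Theorem \ref{main}(i). Otherwise $\ell'\ne0$ on some subinterval of $J$. By Lemma \ref{dense}, this subinterval contains a time with $\ell\in\cR^+$ and a time with $\ell\in\cR^-$. By \eqref{jump}, a derivative of $a$ jumps at the first time, and a derivative of $b$ jumps at the second.
\end{proof}

\section{Applications}\label{appl}
We first verify the hypotheses of the preceding theorems for a class of monotone games, and then apply the result to game options. Throughout this section, $t$ denotes the time to maturity. We call a function \emph{nowhere smooth} on an interval if it is $C^\infty$ on no open subinterval.

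\subsection{Monotone Dynkin games}
Games of the following kind arise in two-sided singular control; see \cite{DF}.
\begin{itemize}
\item[\textbf{(H3)}] The coefficients $\mu,\sigma,\lambda_k$ and $r\ge0$ are constant. We have $L=-\delta$, $U=\delta$ and $g=0$, with $\delta>0$. The function $h=h(x)$ has a positive derivative of at most exponential growth, and
\[
\bar h:=\min\{h(+\infty),-h(-\infty)\}\in(r\delta,\infty].
\]
\end{itemize}
Define $t^*$ by $\bar h\int_0^{t^*}e^{-rs}ds=\delta$, with $t^*=0$ if $\bar h=\infty$. Write $w(t,x)$ for the value of the game of length $t$, let $X$ start from $0$, and put $\bar\gamma=\max_k|\gamma_k|$.

\begin{theorem}\label{monotone}
Assume \textbf{(H1)}--\textbf{(H3)}.
\begin{itemize}
\item[(i)] The continuation region is a regular strip for $t>t^*$, and $\ell(t)\to\infty$ as $t\downarrow t^*$.
\item[(ii)] If $\bar h=\infty$, there is $T_1>0$ such that
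\begin{equation}\label{moving}
a'>0>b'\quad\text{and}\quad \ell>\diam\Gamma\qquad\text{on }(0,T_1).
\end{equation}
\item[(iii)] Suppose that $\bar h=\infty$, $\mu=0$ and $h$ is odd. For every $T_1>0$ there is $\varepsilon>0$ such that \eqref{moving} holds whenever $\bar\gamma\le\varepsilon$ and $\sum_k\lambda_k\le\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
By its definition, $w$ is nondecreasing and locally Lipschitz in $x$. Either player can extend a strategy to a longer game by never stopping in the added period. This gives
\[
|w(t+\eta,x)-w(t,x)|\le\E\int_t^{t+\eta}|h(x+X_s)|\,ds,
\]
so $w$ is locally Lipschitz on $[0,\infty)\times\R$. Put
\[
a(t)=\sup\{x:w(t,x)=-\delta\},\qquad b(t)=\inf\{x:w(t,x)=\delta\}.
\]

We shall repeatedly compare two starting points $(t,x)$ and $(t',x')$. Let
\[
D_s=w(t-s,x+X_s)-w(t'-s,x'+X_s),\qquad \theta=\inf\{s:D_s\le0\}\wedge s_0,
\]
where $0<s_0\le t\wedge t'$. Before $\theta$, the first value exceeds $-\delta$ and the second is below $\delta$. Hence \textbf{(M)} gives
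\begin{equation}\label{comparison}
D_0\le\E\Big[e^{-r\theta}D_\theta+\int_0^\theta e^{-rs}\big(h(x+X_s)-h(x'+X_s)\big)ds\Big].
\end{equation}
In Steps 1--3, $[t_1,t_2]$ is an arbitrary compact subinterval of $(t^*,\infty)$, and $s_0=(t_1-t^*)/2$.

\smallskip
\textbf{Step 1: the boundaries are finite.}
Choose $m<\bar h$ with $m\int_0^{t_1-s_0}e^{-rs}ds>\delta$. Then $m>r\delta$. Letting the maximizer never stop, we obtain for $t\in[t_1-s_0,t_2]$
\[
w(t,x)\ge\delta-\omega(x),\qquad \omega(x):=\E\int_0^{t_2}(m-h(x+X_s))^+ds.
\]
The function $\omega$ decreases to $0$ as $x\to\infty$.

Let $t\in[t_1,t_2]$ and $h(x-1)\ge m$. Let $\tau$ be the first time at which $w(t-s,x+X_s)=\delta$, or $|X_s|\ge1$, or $s=s_0$. Let $A$ be the event that the first condition fails at $\tau$. By Dynkin's formula,
\[
\PP(A)\le\E[\tau/s_0+X_\tau^2]\le C\,\E\tau.
\]
By \textbf{(M)},
\[
w(t,x)\ge\delta+(m-r\delta)e^{-rs_0}\,\E\tau-\omega(x-1-\bar\gamma)\,\PP(A).
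\]
For large $x$ the right-hand side is at least $\delta$. By symmetry, there is $R$ such that $w=\pm\delta$ for $\pm x\ge R$ and $t\in[t_1,t_2]$. Thus $a<b$ are locally bounded on $(t^*,\infty)$.

To find the limit of $\ell$, we may suppose that $\bar h=h(+\infty)$. For every $x$,
\[
w(t^*,x)\le\E\int_0^{t^*}e^{-rs}h^+(x+X_s)\,ds<\delta,
\]
so $b(t)\to\infty$ as $t\downarrow t^*$. On the other hand, $w(t,x)\ge-\E\int_0^th^-(x+X_s)ds>-\delta$ for bounded $t$ and large $x$. Hence $a$ stays bounded above, and $\ell\to\infty$.

\smallskip
\textbf{Step 2: the boundaries are Lipschitz.}
We compare time increments with space increments, in the spirit of \cite{DSt}. By Step 1, $w$ is globally Lipschitz on $[t_1-s_0,t_2]\times\R$. Take $t,t'\in[t_1,t_2]$ and $x'=x+\eta$, with $\eta=\Lambda|t-t'|$. Monotonicity in $x$ gives $D_\theta\le C|t-t'|\ind_{\{\theta=s_0\}}$. Before $\theta$, both states lie in a fixed compact interval, on which $h'$ has a positive lower bound. So \eqref{comparison} gives, with $c>0$ independent of $\Lambda$,
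\[
D_0\le\big(C|t-t'|/s_0-c\eta\big)\,\E\theta.
\]
For large $\Lambda$ we conclude that $w(t,x)\le w(t',x+\Lambda|t-t'|)$ for all $x$. Hence $a$ and $b$ are $\Lambda$-Lipschitz on $[t_1,t_2]$.

\smallskip
\textbf{Step 3: smooth and nondegenerate fit.}
Enlarge $\Lambda$ so that it is a Lipschitz constant on $[t_1-s_0,t_2]$. Apply \eqref{comparison} to the points $(t,x+\eta)$ and $(t,x)$. It gives
\[
0\le w(t,x+\eta)-w(t,x)\le C\eta\big(\PP(\theta=s_0)+\E\theta\big)\le C'\eta\,\E\theta.
\]
Here $\theta$ is at most the first time at which $X_s+\Lambda s\le-(x-a(t))-\eta$. Since $\sigma>0$, we have $\E\theta\to0$ as $x-a(t)+\eta\downarrow0$, uniformly in $t$. Thus $w_x\to0$ at $a$, and likewise at $b$. So $w_x$ is continuous.

Put
\[
\mathcal H=\partial_t-\tfrac12\sigma^2\partial_{xx}-\mu\partial_x+r+\sum_k\lambda_k.
\]
Differentiating \eqref{pide} and using $w_x\ge0$ gives $\mathcal Hw_x\ge h'>0$ in the strip. For small $\eta$, the strip contains the parallelogram
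\[
\{(t',x):\ t-\eta<t'\le t,\ \ 0<x-a(t)-\Lambda(t-t')<\eta\}.
\]
The strong maximum principle and Hopf's lemma on this parallelogram give $w_x(t,x)\ge c(x-a(t))$ near $a(t)$. The same argument applies at $b$. This proves (i).

\smallskip
\textbf{Step 4: a criterion for $b'<0$.}
Let $\bar h=\infty$, and put $\Sigma=[x_1,x_1+\bar\gamma]$ for some $x_1$. Suppose that $w$ is nondecreasing in $t$ on $[0,T_1]\times\Sigma$. We claim that it is then nondecreasing in $t$ on $[0,T_1]\times[x_1,\infty)$.

First, $w\ge0$ on the latter set, since $w(0,\cdot)=0$ and $w$ is nondecreasing in $x$. Apply \eqref{comparison} to $(t,x)$ and $(t+\eta,x)$, where $x\ge x_1$, $t+\eta\le T_1$ and $s_0=t$. We have $D_s\le0$ whenever $x+X_s\in\Sigma$, and $D_t\le0$ if $x+X_t\ge x_1$. The state cannot pass below $x_1$ without visiting $\Sigma$. Hence $D_\theta\le0$, and the claim follows.

Suppose in addition that $[0,T_1]\times\Sigma$ lies in $\{|w|<\delta\}$ and that $w_t>0$ there. In the region $x_1+\bar\gamma<x<b(t)$ we then have
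\[
w_t\ge0,\qquad \mathcal Hw_t=\sum_k\lambda_kw_t(t,x+\gamma_k)\ge0.
\]
Moreover, $w_t$ is positive near the left edge of this region. By the strong maximum principle and Hopf's lemma, $w_{tx}(t,b(t)-)<0$. Lemma \ref{stefan} gives $w_{tx}+b'w_{xx}=0$ and $w_{xx}<0$ at this boundary. Therefore $b'<0$ on $(0,T_1)$. The mirror criterion gives $a'>0$.

\smallskip
\textbf{Step 5: proof of (ii) and (iii).}
On a rectangle with base at $t=0$ and contained in $\{|w|<\delta\}$, the function $w$ solves a local parabolic equation with Lipschitz source and zero initial value. By the Schauder estimates, $w_t$ is continuous up to $t=0$, with $w_t(0,\cdot)=h$. Choose $x_1>0$ with $h(x_1)>0>h(-x_1)$. For small $T_1$, Step 4 applies to $\Sigma$, and its mirror image applies to $-\Sigma$. Both intervals lie in the strip, so $\ell>2\bar\gamma\ge\diam\Gamma$. This proves (ii).

For (iii), let $w^0$ be the value without jumps. It is odd in $x$, so $w^0(t,0)=0$. Choose $x_1>0$ such that $|w^0|<\delta$ on $\mathcal Q=[0,T_1]\times[-3x_1,3x_1]$. The first claim of Step 4, with $\Sigma=\{0\}$, shows that $w^0$ is nondecreasing in $t$ for $x\ge0$. Since $w^0_t(0,\cdot)=h$, the strong maximum principle gives a positive lower bound for $w^0_t$ on $[0,T_1]\times[x_1,2x_1]$.

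Now let $\bar\gamma\le x_1$ and $\lambda:=\sum_k\lambda_k\le1$. Adding independent Poisson processes to the filtration does not change $w^0$. Hence, on $\mathcal Q$,
\[
|w-w^0|\le\E\int_0^{T_1}|h(x+X_s)-h(x+\sigma B_s)|\,ds\le C\lambda,
\]
with $C$ independent of the jumps. For small $\lambda$ we thus have $|w|<\delta$ on $\mathcal Q$. There, $w-w^0$ solves a fixed local parabolic equation with zero initial value and source
\[
\sum_k\lambda_k\big(w(t,x+\gamma_k)-w(t,x)\big).
\]
By the bounds at the start of the proof, this source has Lipschitz norm $O(\lambda)$. The Schauder estimates give $|w_t-w^0_t|\le C\lambda$ for $|x|\le2x_1$. For small $\lambda$, Step 4 therefore applies on both sides, and \eqref{moving} follows.
\end{proof}

\begin{corollary}\label{nowhere}
Assume \textbf{(H1)}--\textbf{(H3)}. The boundaries are $C^2$ on $(t^*,\infty)$, and they are $C^\infty$ there if $d=0$. If $\Gamma$ is of dense type, the following statements hold.
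\begin{itemize}
\item[(i)] There are open intervals, arbitrarily close to $t^*$, on which both $a$ and $b$ are nowhere smooth.
\item[(ii)] In cases (ii) and (iii) of Theorem \ref{monotone}, both $a$ and $b$ are nowhere smooth on all of $(0,T_1)$. Nevertheless, they have derivatives of every order outside the countable dense set $\{t\in(0,T_1):\ell(t)\in\cR\}$.
\end{itemize}
\end{corollary}

\begin{proof}
The first assertions follow from Theorems \ref{main} and \ref{monotone}(i). Since $\ell\to\infty$ at $t^*$, there are intervals arbitrarily close to $t^*$ on which $\ell'\ne0$ and $\ell>\diam\Gamma$. Under \eqref{moving}, the whole of $(0,T_1)$ is such an interval. Apply Theorem \ref{dichotomy}(ii) to each of their subintervals. For the last assertion, use Theorem \ref{main}(i), Lemma \ref{dense}, the countability of $\cR$ and the strict monotonicity of $\ell$.
\end{proof}

\subsection{A game option: the cancellable forward}
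Consider a forward contract paying $K-S$, which either party may settle before maturity by paying a fee $\delta>0$ to the other. Its barriers $K-S-\delta$ and $K-S+\delta$ are completely separated. A perpetual contract of this kind appears in \cite{AMS}. We take constant coefficients and $r>0$. By It\^o's formula, subtracting $K-S$ from the value gives a game with barriers $\pm\delta$ and zero terminal payoff.

In the exponential model $S=e^X$ with dividend yield $q>0$, the risk-neutral running payoff is $h(x)=qe^x-rK$. If $\delta<K$, then \textbf{(H3)} holds with
\[
t^*=-r^{-1}\log(1-\delta/K).
\]
Thus, for every maturity larger than $t^*$ and every set of jump sizes of dense type, there are periods during which both the exercise and the cancellation boundary are nowhere smooth. No restriction on the positive intensities is needed.

In the arithmetic model $S=X$, the running payoff is $r(x-K)-\mu-\sum_k\lambda_k\gamma_k$. After a translation it becomes $h(x)=rx$. Fix any maturity $T$ and take
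\[
X_s=x+\sigma B_s+\varepsilon N^{(1)}_s-\frac{\varepsilon}{\sqrt2}N^{(2)}_s,\qquad \lambda_1=\lambda_2=\varepsilon.
\]
For $\varepsilon=0$ the two boundaries are $C^\infty$ on $(0,T)$. For every sufficiently small $\varepsilon>0$, Corollary \ref{nowhere}(ii) shows that neither is $C^\infty$ on any subinterval of $(0,T)$.

\section{Perspective}
Our proofs use the linearity of the driver and the constancy of the jump sizes, and neither is assumed in \cite{EH}. A nonlinear driver would make the singularities of the two boundaries interact inside the strip, which could change the order $2n+1$. With time-dependent jump sizes, the singularities of a boundary need no longer travel parallel to it, so even a single boundary might be affected. It would also be of interest to treat the callable put, whose barriers are not smooth. These questions remain open.

\end{document}
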